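# Limits of Information Extraction by Repeated Contacts: Nondemolition Readout of a Qubit Is Not Always Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A qubit can be read by letting it displace a Gaussian pointer $N$ times and then measuring the pointer's position once. In nondemolition readout the qubit is left alone, and two wave packets separate at the greatest possible speed. The excess of observational entropy over von Neumann entropy then decays with exponent $E=N^2h^2/8$, where $h$ is the separation per contact in pointer widths. We ask how much arbitrary control of the qubit between contacts can gain, for a state that has a known eigenbasis and is not maximally mixed. For weak contacts, $h\le10^{-4}$, and large $E$, we show that optimal control lowers the excess by a factor $\exp[\Theta(\min\{N,E\})]$. Qubit rotations suffice, and the matching bound allows auxiliary systems. In particular, the exponent improves by a constant factor in the limit of continuous coupling, although the improvement we prove is very small. For strong contacts, with $h\ge8$ fixed, nondemolition readout is optimal up to a factor that tends to one. Asymptotically, $N$ strong contacts are therefore worth $N^2$ or $N^2+1$ measurements with fresh pointers, while $N$ weak contacts are worth $N^2+\Theta(\min\{N/h^2,N^2\})$.

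## I. Introduction

Most quantum measurements are indirect. The system displaces a pointer, and the pointer is observed [1]. Conditional displacements of this kind are used, for example, to read superconducting qubits [2]. The usual design is a nondemolition one, in which the measured observable is conserved and every moment of the interaction pushes the pointer the same way.

Observational entropy [3,4] measures how much information such a scheme leaves unextracted. Šafránek and Thingna [5] extended it to generalized measurements and used it to compare two schemes from Ref. [6]. *Repeated measurements* use a fresh pointer at every step, whereas *repeated contacts* reuse one pointer and read it at the end. For a qubit with commuting dynamics they found that contacts converge faster. They argued that the overlap of the outcome distributions is best reduced by moving their peaks as far apart as possible, and on this basis conjectured a speedup by $\sqrt N$. They also observed that noncommuting dynamics can return information from the pointer to the system.

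Related work has mostly concerned fresh probes. There, a commuting measurement is optimal for some qubit tasks [7], control can speed up the readout of larger systems [8], and noncommuting dynamics can destroy information about the initial state [9]. Qubit rotations interleaved with conditional displacements have been used to extract information about an oscillator into a qubit [10,11]. We are not aware of earlier bounds for the opposite task, in which a controlled qubit is read through one position measurement of the oscillator.

In this work, we optimize repeated contacts over all controls. One might expect nothing to be gained, since no control can move the pointer faster. We prove that this expectation is asymptotically correct for strong contacts and false for weak ones. The better scheme interleaves the tails of the two outcome distributions instead of moving their peaks further apart.

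### A. Contributions and assumptions

We assume throughout that the system is a qubit in a state that has a known eigenbasis and is not maximally mixed. The pointer starts in a pure Gaussian state, has no dynamics of its own, and is measured in position. Controls are ideal, may depend on time, and do not act on the pointer. Our results are asymptotic, and we do not optimize constants.

Section II defines the schemes and states three theorems: an upper bound on the gain from control, a construction of the same order for weak contacts, and the absence of gain for strong contacts. Section III gives the construction. Section IV compares contacts with fresh pointers, and Sec. V lists what remains open. The remaining proofs are in the appendices.

## II. Observational entropy with controlled contacts: Bounds on extracted information

### A. Observational entropy of a pointer measurement: Review

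A measurement with POVM density $\hat\Pi_x$ has observational entropy

$$S=-\int p_x\ln\frac{p_x}{V_x}\,dx,\qquad p_x=\mathrm{tr}[\hat\Pi_x\hat\rho],\quad V_x=\mathrm{tr}\,\hat\Pi_x, \tag{1}$$

and $S\ge S_{\rm vN}$ [5]. We fix $\hat\rho=r|0\rangle\langle0|+(1-r)|1\rangle\langle1|$ with $r\in[0,1]$ and $r\ne1/2$. The available information is $I=\ln2-S_{\rm vN}>0$.

A contact is the unitary $\exp(-i\kappa\hat M\otimes\hat p)$, where $\hat M$ has eigenvalues $\mu_1<\mu_2$. We measure lengths in units of the pointer's standard deviation $\Omega$. The initial wave function and the parameters of the problem are then

$$\varphi(x)=(2\pi)^{-1/4}e^{-x^2/4},\qquad h=\frac{\kappa(\mu_2-\mu_1)}{\Omega},\qquad T=\frac{Nh}{2},\qquad E=\frac{T^2}{2}. \tag{2}$$

Let $z=e^{-ih\hat p}$, so that $(zg)(x)=g(x-h)$. After removing a common drift, a contact acts as $z^{-1/2}\mathrm{diag}(1,z)$ in the eigenbasis of $\hat M$.

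### B. Observational entropy with controlled contacts

**Definition 1.** (Controlled repeated contacts): A scheme consists of $N$ contacts with one pointer, with arbitrary unitaries $\hat U_0,\dots,\hat U_N$ applied before, between, and after them. The unitaries act on the qubit and on an optional finite-dimensional auxiliary system prepared in a fixed state. Only the final position of the pointer is observed.

The repeated contact scheme of Ref. [5] is a special case. We may take the auxiliary state to be pure. By absorbing a rotation into $\hat U_0$, we may also identify the eigenbases of $\hat\rho$ and $\hat M$. Input $|j\rangle$ then produces the vector-valued wave function

$$\psi_j=v_j(z)\phi,\qquad \phi(x)=\varphi(x+T),\qquad v_j(z)=\sum_{k=0}^Nv_{jk}z^k, \tag{3}$$

where $\|v_j(z)\|=1$ for $|z|=1$. With $f_j(x)=\|\psi_j(x)\|^2$, we have $p_x=rf_0+(1-r)f_1$ and $V_x=f_0+f_1$. We study

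$$\delta=S-S_{\rm vN},\qquad \omega=\int\min\{f_0,f_1\}\,dx. \tag{4}$$

The quantity $\omega/2$ is the least probability of error in guessing a uniformly random input $j$.

In the *nondemolition scheme* all $\hat U_k$ are trivial, so $f_0=\varphi(x+T)^2$ and $f_1=\varphi(x-T)^2$. We denote its value of $\delta$ by $\delta_G(T)$.

**Lemma 1.** Every scheme satisfies

$$I\omega\le\delta\le\omega\ln(2/\omega). \tag{5}$$

There is a constant $0<A_\rho<\infty$ such that, as $T\to\infty$,

$$\delta_G(T)=(A_\rho+o(1))\,e^{-E}/T. \tag{6}$$

The next lemma says that the pointer cannot move further than $T$.

**Lemma 2.** For every interval $J$ and every $g\in L^2(\mathbb R)$,

$$\|g\|_{L^2(J)}\le\|v_j(z)z^{-N/2}g\|_{L^2(J+[-T,T])}. \tag{7}$$

Let $Q$ be the standard Gaussian tail function. Lemma 2 shows that each $f_j$ has mass at least $Q(T+t)$ to the right of $t$, and at least $Q(T-t)$ to its left. A decision based on a single threshold thus errs with probability at least $Q(T)$, which is the nondemolition value. Any improvement must use a more complicated decision rule.

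### C. Main results: The gain from control

**Definition 2.** (Gain): Let $\delta_N^{\rm rc}$ be the infimum of $\delta$ over all schemes with $N$ contacts of strength $h$. The gain is

$$\Gamma=\ln\frac{\delta_G(T)}{\delta_N^{\rm rc}}\ge0. \tag{8}$$

In the first two theorems, $E_0$ is a constant that depends only on $r$.

**Theorem 1.** If $h\le8$ and $E\ge E_0$, then

$$\Gamma\le14\min\{N,E\}.$$

**Theorem 2.** If $h\le10^{-4}$ and $E\ge E_0$, then

$$\Gamma\ge10^{-9}\min\{N,E\}.$$

The scheme that achieves this uses no auxiliary system, and its rotations do not depend on $r$.

Together, the two theorems determine the order of the gain for weak contacts. At fixed $h\le10^{-4}$, nondemolition readout is worse than optimal by a factor exponential in $N$. Alternatively, we can fix a large total displacement $T$ and let $N\to\infty$, which is the limit of continuous coupling. The gain is then proportional to $E$, so even the leading exponent of nondemolition readout can be beaten.

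Strong contacts behave differently.

**Theorem 3.** For every fixed $h\ge8$, we have $\Gamma\to0$ as $N\to\infty$.

All three theorems also hold when $\delta$ is replaced by the error probability $\omega/2$ (see Appendix A).

## III. Construction of a scheme that outperforms nondemolition readout

In this section, $h\le10^{-4}$, $T$ exceeds a sufficiently large absolute constant, and $C$ denotes absolute constants. For a Laurent polynomial $G$, we write $\|G\|_1$ for the sum of the moduli of its coefficients. This bounds the operator norm of $G(z)$ on $L^2$.

### A. Pointer states that can be prepared

We use two standard facts of quantum signal processing [12,13], in the following form.

**Lemma 3.** (a) Let $v(z)$ be a $\mathbb C^2$-valued polynomial of degree at most $N$ with $\|v(z)\|=1$ for $|z|=1$. Some scheme with $N$ contacts and no auxiliary system has $\psi_0=v(z)\phi$ and $f_1(x)=f_0(-x)$.

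(b) Let $G$ be a polynomial of degree at most $d$ with $\|G\|_1^2\le1/2$. There is a polynomial $F$ of degree at most $d$ such that $|F|^2+|G|^2=1$ on $|z|=1$ and $\|F-1\|_1\le\|G\|_1^2$.

Part (b) lets us create a small amplitude $G\phi$ in one qubit component while disturbing the other component only at second order.

### B. Routing the tail

Let $\sigma$ be a positive multiple of $h$, let $Z=z^{\sigma/h}$ be the shift to the right by $\sigma$, and let $0<\epsilon<1$. Define

$$W=\begin{pmatrix}Z+\epsilon&\epsilon Z-1\\ Z(Z-\epsilon)&Z(1+\epsilon Z)\end{pmatrix}. \tag{9}$$

For $|Z|=1$, the columns are orthogonal and have squared norm $2(1+\epsilon^2)$. We also define

$$D_0=-\epsilon^{-1}+(1+\epsilon^{-2})Z^{-1},\qquad D_1=-Z,\qquad D_2=Z.$$

Direct multiplication gives

$$\begin{aligned}
W\binom1{D_0}&=(1+\epsilon^{-2})\binom{2\epsilon-Z^{-1}}{1},\\
W\binom1{D_1}&=\binom{2Z}{0}+\epsilon\binom{1-Z^2}{-Z-Z^3},\\
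W\binom1{D_2}&=\binom{0}{2Z^2}+\epsilon\binom{1+Z^2}{Z^3-Z}.
\end{aligned} \tag{10}$$

Suppose that a piece $\xi$ of the first component is accompanied by $D_i\xi$ in the second. For $i=0$, the output of $W$ contains no shift to the right. For $i=1,2$, it is shifted to the right by $i\sigma$, up to terms of order $\epsilon$. Different pieces of the tail of $\phi$ can thus be sent to different places.

We split the tail into pieces that essentially live on the overlapping intervals

$$J_0=(-\infty,-\tfrac32\sigma),\qquad J_2=(-2\sigma,-\tfrac12\sigma),\qquad J_1=(-\sigma,\infty). \tag{11}$$

The observer will guess $j=1$ on the set

$$B=[-\tfrac32\sigma,0]\cup[\tfrac32\sigma,\infty). \tag{12}$$

Note that $B\cup(-B)=\mathbb R$. The sets $J_0$ and $J_2+2\sigma$ avoid $B$, and the only part of $J_1$ that lands in $B$ is $x\ge\sigma/2$. Nondemolition readout misidentifies the whole tail $x\ge0$.

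### C. Splitting the tail

It remains to produce the pieces from the available shifts. We build them from Gaussians centered much closer to the origin than $\phi$ is, so their coefficients are tiny. That shifted Gaussians can imitate a Gaussian centered elsewhere is familiar from Ref. [14].

**Lemma 4.** There is a positive multiple $\sigma$ of $h$ such that $\tau=T\sigma$ satisfies

$$4\times10^{-9}\min\{N,E\}\le\tau\le10^{-8}T^2,$$

and such that the following holds with $\epsilon=e^{-3\tau}$. There are polynomials $H_0,H_1,H_2$ and a function $\Xi\ge0$ with $\|\Xi\|_{L^2}\le2e^{5\tau/2-E/2}$ for which the functions $\xi_i=H_i(z)\phi$ have three properties.

1. Each $H_i$ contains only powers $z^k$ with $0.4T\le kh\le T$, and $\|H_i\|_1\le e^{5\tau/2-0.144T^2}$.
2. For $x\ge-5\sigma$, we have $|\xi_i|\le\Xi$, $\ |\xi_i|\le\phi+C\epsilon^3\Xi$, and $|\xi_0+\xi_1+\xi_2-\phi|\le C\epsilon^3\Xi$.
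3. For $x\ge-5\sigma$ outside $J_i$, we have $|\xi_i|\le C\epsilon^3\Xi$.

### D. Error of the scheme

Take $\sigma$, $\epsilon$ and $H_i$ from Lemma 4, and set $G=\sum_iD_iH_i$. The displacements in $G$ lie in $[0.4T-\sigma,T+\sigma]$. Since $\sigma\le10^{-8}T$, the function $G$ is a polynomial in $z$ of degree at most $N-2\sigma/h$. Moreover,

$$\|G\|_1\le9\epsilon^{-2}e^{5\tau/2-0.144T^2}\le e^{-0.14T^2}.$$

Let $F$ be given by Lemma 3(b). By Lemma 3(a), there is a scheme with $f_1(x)=f_0(-x)$ and

$$\psi_0=\frac{1}{\sqrt{2(1+\epsilon^2)}}\,W\binom{F\phi}{G\phi}.$$

We decompose

$$W\binom{F\phi}{G\phi}=\sum_{i=0}^2W\binom1{D_i}\xi_i+W\binom10\Big[(F-1)\phi+\phi-\sum_i\xi_i\Big]$$

and bound each term in $L^2(B)$. For $x\in B$, all shifted arguments are at least $-9\sigma/2$, so the bounds of Lemma 4 apply.

- The term with $i=0$ evaluates $\xi_0$ only outside $J_0$. Its norm is at most $C\epsilon^{-2}\epsilon^3\|\Xi\|$.
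- The terms of order $\epsilon$ in the last two lines of Eq. (10) have norm at most $C\epsilon\|\Xi\|$.
- The term $2Z^2\xi_2$ evaluates $\xi_2$ only outside $J_2$. Its norm is at most $C\epsilon^3\|\Xi\|$.
- The term $2Z\xi_1$ evaluates $\xi_1$ outside $J_1$ or on $[\sigma/2,\infty)$. Its norm is at most $C\epsilon^3\|\Xi\|+2\|\phi\|_{L^2[\sigma/2,\infty)}$.
- The last term of the decomposition has norm at most $C(\|G\|_1^2+\epsilon^3\|\Xi\|)$.

Both $\epsilon\|\Xi\|$ and $\|G\|_1^2$ are at most $2e^{-E/2-\tau/2}$. In addition,

$$\|\phi\|^2_{L^2[\sigma/2,\infty)}=Q(T+\sigma/2)\le e^{-E-\tau/2}.$$

Using $B\cup(-B)=\mathbb R$ and the mirror symmetry, we obtain

$$\omega\le\int_Bf_0+\int_{-B}f_1=2\int_Bf_0\le Ce^{-E-\tau/2}. \tag{13}$$

Equations (5), (6) and (13) give $\Gamma\ge\tau/2-\frac32\ln E-C_\rho$, where $C_\rho$ depends only on $r$. Since $E\le N^2$, we have $\ln E\le2\ln\min\{N,E\}$. Theorem 2 now follows from the lower bound on $\tau$.

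### E. Takeaways from the construction

Lemma 2 forces a certain amount of probability to lie beyond the midpoint, but it does not say where that probability must lie. We can summarize the construction as follows:

*Weak contacts allow each input to gather most of its unavoidable tail into an interval that the other input has almost vacated.*

## IV. Comparison of repeated measurements and repeated contacts

Let $\delta_n^{\rm rm}$ be the least value of $\delta$ attainable with $n$ fresh pointers of strength $h$. Here we allow auxiliary systems and controls that depend on earlier outcomes.

**Lemma 5.** For every $n$ and $h$, we have $\delta_n^{\rm rm}=\delta_G(\sqrt n\,h/2)$, and nondemolition readout attains this value.

This is essentially the adaptive composition theorem for Gaussian mechanisms [15]. Without control, it gives the square law conjectured in Ref. [5], here for states diagonal in the measured basis. It also shows that control never helps fresh pointers, so the gain in Theorem 2 depends on reusing the pointer.

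**Corollary.** Let $n$ be the least integer with $\delta_n^{\rm rm}\le\delta_N^{\rm rc}$.

(a) For fixed $h\ge8$ and all sufficiently large $N$, we have $n\in\{N^2,N^2+1\}$.

(b) Uniformly in $h\le10^{-4}$, as $E\to\infty$, we have $n=N^2+\Theta(\min\{N/h^2,N^2\})$.

*Proof.* Since $\delta_N^{\rm rc}\to0$ and $\delta_G$ is positive and continuous, $nh^2\to\infty$. Put

$$\gamma(m)=\frac{(m-N^2)h^2}{8}+\frac12\ln\frac m{N^2}.$$

Lemma 5 and Eq. (6) give $\gamma(n-1)-o(1)\le\Gamma\le\gamma(n)+o(1)$. Part (a) follows from Theorem 3. In case (b), we have $\Gamma\to\infty$. For $m>N^2$, the second term of $\gamma(m)$ is at most $1/(2E)$ times the first. Hence $n-N^2=(8+o(1))\Gamma/h^2$, and Theorems 1 and 2 apply. ∎

## V. Discussion, Conclusion, and Future Directions

We have determined, for weak and for strong contacts, how far control can improve the readout of a qubit by one Gaussian pointer. For strong contacts, the picture of maximally separated peaks in Ref. [5] is asymptotically exact even under arbitrary control. For weak contacts it misses a gain of order $\min\{N,E\}$ in the exponent.

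The construction establishes a principle and is not a practical protocol. The constants $10^{-4}$ and $10^{-9}$ come from crude polynomial estimates, the required $E_0$ is enormous, and the rotations are assumed to be exact.

Three questions remain open. The first is the optimal exponent for continuous coupling, which we place between $(1+10^{-9})E$ and $15E$ for large $E$. The second is the range $10^{-4}<h<8$, where we have only the upper bound of Theorem 1. This range contains the value $h=2$ simulated in Ref. [5], and we do not know whether a single critical strength separates the two behaviors. The third is the size of the gain when the pointer must distinguish more than two states.

## Appendix A: Proofs of Lemmas

We write $\mathsf T_d$ for the Chebyshev polynomial of degree $d$. We use two classical inequalities for a real polynomial $g(t)=\sum_kg_kt^k$ of degree at most $d$ [16].

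- (Remez) If $|g|\le1$ on a subset of $[0,1]$ of measure at least $\theta$, then $\max_{[0,1]}|g|\le(4/\theta)^d$.
- (V. Markov) If $|g|\le1$ on $[0,1]$, then $|g^{(k)}(0)|\le2^k\mathsf T_d^{(k)}(1)$. Consequently, $\sum_k|g_k|\le\mathsf T_d(3)\le6^d$.

### 1. Proof of Lemma 1

Let $\eta(t)=-t\ln t$. Then $\delta=\int\Phi(f_0,f_1)\,dx$, where

$$\Phi(a,b)=(a+b)\,\eta\!\left(\frac{ra+(1-r)b}{a+b}\right)-a\,\eta(r)-b\,\eta(1-r).$$

The function $\Phi$ is nonnegative, concave, and homogeneous of degree one. It is therefore superadditive, and hence nondecreasing in each argument. Since $\Phi(1,1)=I$, we have $\Phi(a,b)\ge I\min\{a,b\}$.

Subadditivity of $\eta$ gives

$$\Phi(s,1-s)\le r\eta(s)+(1-r)\eta(1-s)\le\eta(\min\{s,1-s\}).$$

Thus $\Phi(a,b)\le\min\{a,b\}\ln[(a+b)/\min\{a,b\}]$. Integrating both bounds and applying the log-sum inequality proves Eq. (5).

For the nondemolition scheme, the substitution $s=Tx$ gives

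$$\delta_G(T)=\frac{e^{-E}}{T\sqrt{2\pi}}\int e^{-s^2/(2T^2)}\,\Phi(e^{-s},e^s)\,ds. \tag{A1}$$

Since $\Phi(e^{-s},e^s)\le e^{-|s|}(\ln2+2|s|)$, dominated convergence proves Eq. (6). ∎

Replacing $\Phi(a,b)$ by $\min\{a,b\}$ and $I$ by $1$ in the proofs gives the three theorems for the error probability.

### 2. Proof of Lemma 2

The map $g\mapsto\Psi=v_j(z)z^{-N/2}g$ is an isometry. Applying its adjoint gives

$$g(x)=\sum_{k=0}^N\langle v_{jk},\Psi(x+kh-T)\rangle. \tag{A2}$$

For $x\in J$, the right-hand side involves $\Psi$ only on $J+[-T,T]$. The adjoint is a contraction, which proves the claim. ∎

### 3. Proof of Lemma 3

(a) Write $v=\sum_kv_kz^k$. For $N\ge1$, the coefficient of $z^N$ in $\|v\|^2=1$ gives $\langle v_0,v_N\rangle=0$. Choose $\hat U_N\in SU(2)$ such that $\hat U_N^\dagger v_0\in\mathbb C|0\rangle$ and $\hat U_N^\dagger v_N\in\mathbb C|1\rangle$. Then $\mathrm{diag}(1,z^{-1})\hat U_N^\dagger v$ is a normalized polynomial of degree at most $N-1$. Induction produces the remaining unitaries in $SU(2)$.

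At each momentum, the whole evolution lies in $SU(2)$. Its columns therefore have the form $(K_0,K_1)$ and $(-\bar K_1,\bar K_0)$. Since $\varphi$ is real and even, $(\bar K_i\varphi)(x)=\overline{(K_i\varphi)(-x)}$. Hence $f_1(x)=f_0(-x)$.

(b) The trigonometric polynomial $1-|G|^2$ is strictly positive. By the Fejér–Riesz theorem, it equals $|F|^2$ for a polynomial $F$ of degree at most $d$ that has no zeros in the closed unit disc and satisfies $F(0)>0$. Comparing Fourier coefficients in $\ln F+\overline{\ln F}=\ln(1-|G|^2)$ gives

$$2\|\ln F\|_1=\|\ln(1-|G|^2)\|_1\le-\ln(1-\|G\|_1^2).$$

Therefore $\|F-1\|_1\le e^{\|\ln F\|_1}-1\le(1-\|G\|_1^2)^{-1/2}-1\le\|G\|_1^2$. ∎

### 4. Proof of Lemma 4

*Parameters.* Let $b$ be the least multiple of $h$ with $b\ge30/T$. Then $b\le h+30/T\le2\times10^{-4}$. Let $\sigma$ be the largest multiple of $h$ with $\alpha:=b\sigma\le10^{-7}$. Since $bh\le2\times10^{-8}$, we have $\alpha\ge8\times10^{-8}$. Moreover,

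$$\frac{30}{T^2}\le\frac bT\le\frac2N+\frac{15}E\le\frac{17}{\min\{N,E\}}.$$

The stated bounds on $\tau=\alpha T/b$ follow. Write $T=Lb+x_0$, with $L$ an integer and $0\le x_0<b$. Then $L\le T^2/30$. Since $\sqrt\alpha<1/2304$, we also have

$$9\tau\le9\alpha(L+1)\le L\sqrt\alpha/256+1. \tag{A3}$$

*Reduction to polynomials.* The variable $u=e^{-b(x+5\sigma)/2}$ lies in $(0,1]$ for $x\ge-5\sigma$. For $0\le l\le L$,

$$z^{(L-l)b/h}\phi=\varphi(x+x_0+lb)=c_l\,\varphi(x+x_0)\,u^l,\qquad c_l=e^{5\sigma lb/2+[x_0^2-(x_0+lb)^2]/4}. \tag{A4}$$

Set $\Xi(x)=c_L\varphi(x+x_0)$. Then $\phi=\Xi u^L$ and $\|\Xi\|_{L^2}=c_L\le2e^{5\tau/2-E/2}$.

Let $g$ be a real polynomial of degree at most $L/2$ with $|g|\le1$ on $[0,1]$. By Eq. (A4), $\Xi g(u)=H(z)\phi$, where $H$ involves only displacements in $[Lb/2,Lb]\subset[0.4T,T]$. For $l\le L/2$ we have $x_0+lb\le0.55T$, and so $c_L/c_l\le e^{5\tau/2-0.174T^2}$. Markov's inequality gives

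$$\|H\|_1\le6^{L/2}e^{5\tau/2-0.174T^2}\le e^{5\tau/2-0.144T^2}.$$

Property 1 thus holds for every such $g$.

*Lowering the degree of $u^L$.* We use the approximation of Newman and Rivlin [17], in the probabilistic form of Ref. [18]. If $Y$ is a sum of $L$ independent uniform signs, then $u^L=\mathbb E\,\mathsf T_{|Y|}(u)$. Let $\Lambda(u)$ be the part of this expectation with $|Y|\le L/4$. It has degree at most $L/4$. Hoeffding's inequality and Eq. (A3) show that, on $[0,1]$,

$$|\Lambda|\le1,\qquad|\Lambda-u^L|\le2e^{-L/32}\le C\epsilon^3.$$

*Step polynomials.* We use a standard Chebyshev kernel; sharp results of this type are in Ref. [19]. Let $\Delta=\sqrt\alpha/32$ and $d=\lfloor L/8\rfloor$, and define

$$K(s)=\mathsf T_d\big(1+(\Delta^2-s^2)/2\big)^2,\qquad \mathcal N=\int_{-2}^2K(s)\,ds.$$

For $\Delta\le|s|\le2$, we have $K\le1$. For $|s|\le\Delta/2$, the bound $\mathsf T_d(1+t)\ge\frac12(1+\sqrt{2t})^d$ for $t\ge0$ gives $K\ge e^{d\Delta}/4$. Hence $\mathcal N\ge\Delta e^{d\Delta}/4$.

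For $\Delta\le t_0\le1$, consider

$$1-\frac1{\mathcal N}\int_{-t_0}^{t_0}K(t-s)\,ds.$$

This is an even polynomial in $t$ of degree at most $4d$. It is therefore a polynomial in $u=1-t^2$ of degree at most $L/4$. For $0\le t\le1$, its values lie in $[0,1]$. It is within $4/\mathcal N$ of $0$ when $t\le t_0-\Delta$, and within $4/\mathcal N$ of $1$ when $t\ge t_0+\Delta$. By Eq. (A3) and the lower bound on $\alpha$, we have $4/\mathcal N\le C\epsilon^3$.

Now regard $t=\sqrt{1-u}$ as an increasing function of $x$. On $[-2\sigma,-\sigma/2]$, we have $t\le\frac32\sqrt\alpha$ and $u\ge3/4$. Thus

$$\frac{dt}{dx}=\frac{bu}{4t}\ge\frac b{8\sqrt\alpha}.$$

Each of the intervals $[-2\sigma,-3\sigma/2]$ and $[-\sigma,-\sigma/2]$ is mapped to an interval of length at least $\sqrt\alpha/16=2\Delta$. Taking $t_0$ to be the midpoints of the images gives two polynomials, $\theta_1(u)$ and $\theta_2(u)$. On $x\ge-5\sigma$, each is within $C\epsilon^3$ of $0$ to the left of its interval and within $C\epsilon^3$ of $1$ to the right.

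*The three pieces.* Define

$$\xi_0=\Xi\Lambda\,(1-\theta_1),\qquad\xi_2=\Xi\Lambda\,(\theta_1-\theta_2),\qquad\xi_1=\Xi\Lambda\,\theta_2.$$

The polynomials multiplying $\Xi$ have degree at most $L/2$ and modulus at most one on $[0,1]$, which gives property 1. Property 2 follows from $\sum_i\xi_i=\Xi\Lambda$, from $|\xi_i|\le\Xi|\Lambda|$, and from the bounds on $\Lambda$. Property 3 follows from the bounds on $\theta_1$ and $\theta_2$. ∎

### 5. Proof of Lemma 5

Condition on the input $j$ and on all earlier outcomes. The next outcome is distributed as $\lambda_j$ plus independent standard Gaussian noise. Here $\lambda_j\in\{\pm h/2\}$ is random, and its law is determined by $j$ and the history.

We simulate this outcome from one nondemolition outcome $X$, which has unit variance and mean $-h/2$ for $j=0$ or $h/2$ for $j=1$. Draw $\lambda_0$ and $\lambda_1$ from their respective laws, put $s=(\lambda_1-\lambda_0)/h\in\{0,\pm1\}$, and output

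$$\tfrac12(\lambda_0+\lambda_1)+sX+\sqrt{1-s^2}\,X',$$

where $X'$ is an independent standard Gaussian. The output has the correct law for both inputs, and the rule does not depend on $j$.

Every record is therefore a stochastic function of the nondemolition record. Since $S=\ln2-D_{\rm KL}(p\|V/2)$, data processing shows that the nondemolition record has the least entropy. Its sum divided by $\sqrt n$ is a sufficient statistic, and it is Gaussian with unit variance and mean $\mp\sqrt n\,h/2$. ∎

## Appendix B: Proofs of Theorems

Theorem 2 was proved in Sec. III. The following proofs use only the representation (3), so they allow auxiliary systems of any finite dimension.

### 1. A lower bound on the overlap

Put $w=e^{hx/2}$ and $q=e^{h^2/2}$. For every integer $k$,

$$\phi(x-kh)=\phi(x)\,w^kq^{k(N-k)/2}. \tag{B1}$$

Define $a_{jk}=q^{k(N-k)/2}v_{jk}$ and $P_j(w)=\sum_ka_{jk}w^k$. Then $\psi_j=\phi P_j(w)$, and

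$$f_j(x)=e^{-E}\varphi(x)^2\,w^{-N}\|P_j(w)\|^2. \tag{B2}$$

For $R>0$, let $m_j(R)=\max_k\|a_{jk}\|R^{k-N/2}$. We claim that

$$\omega\ge\frac{e^{-E}}{8h}\,144^{-2N}\,e^{-2(|\ln R|+\ln2)^2/h^2}\,\min_jm_j(R)^2. \tag{B3}$$

To see this, let $\mathbf e$ be the unit vector along a coefficient $a_{jk}$ that attains the maximum. The real polynomial $\mathrm{Re}\langle \mathbf e,P_j(Rt)\rangle$ has a coefficient equal to $R^{N/2}m_j(R)$. Apply the Remez inequality with $\theta=1/6$, followed by Markov's inequality. They show that

$$\|P_j(w)\|\ge144^{-N}R^{N/2}m_j(R)$$

on $[0,R]$, except on a set of measure at most $R/6$.

This bound holds for both $j$ on a subset of $[R/2,R]$ of measure at least $R/6$. Since $dx=2\,dw/(hw)$, the corresponding set of positions has measure at least $1/(3h)$. On it, $|x|\le2(|\ln R|+\ln2)/h$. Integrating Eq. (B2) over this set proves Eq. (B3).

Finally, $\sum_k\|v_{jk}\|^2=1$. For each $j$, there is thus an index $k_j$ with

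$$\|v_{jk_j}\|\ge(N+1)^{-1/2}. \tag{B4}$$

### 2. Proof of Theorem 1

For large $E$, Eq. (6) gives $\delta_G(T)\le Ie^{-E}$. By Eq. (5), it suffices to show that every scheme satisfies

$$\ln(1/\omega)\le E+14\min\{N,E\}.$$

*The case $N\le E$.* Equation (B4) gives $m_j(1)^2\ge1/(N+1)$. We also have $h^{-2}=N^2/(8E)\le N/8$. Equation (B3) with $R=1$ yields

$$\ln(1/\omega)\le E+2N\ln144+N/8+\ln[64(N+1)]\le E+11N.$$

The last step holds because $N\ge\sqrt{E/8}$ is large.

*The case $N>E$.* The function $\psi_j$ is entire. Its Fourier transform is $\hat\varphi(p)>0$ times a unit vector. Fourier inversion therefore gives, for all real $x$ and $y$,

$$\|\psi_j(x+iy)\|\le\varphi(iy)\le e^{y^2/4}. \tag{B5}$$

In particular, $f_j\le1$.

Fix $y=\pi T/4$. Apply Lemma 2 with $J=[-2,2]$ to $g(x)=\varphi(x+iy)$, for which $|g|^2=e^{y^2/2}\varphi^2$. We find a point $x_j$ with $|x_j|\le T+2$ and

$$\|\psi_j(x_j+iy)\|^2\ge\frac{0.95\,e^{y^2/2}}{2T+4}\ge\frac{e^{y^2/2}}{3T}.$$

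On the strip $0\le\mathrm{Im}\,\zeta\le2y$, the function $\ln\|\psi_j(\zeta)\|^2$ is subharmonic and, by Eq. (B5), at most $2y^2$. Harmonic measure at $x_j+iy$ gives weight $1/2$ to each edge. On the real axis it equals $\nu_j/2$, where

$$d\nu_j=\frac{dx}{2y\cosh[\pi(x-x_j)/(2y)]}.$$

The sub-mean-value inequality gives $y^2/2-\ln(3T)\le y^2+\frac12\int\ln f_j\,d\nu_j$. Equivalently,

$$\int\ln(1/f_j)\,d\nu_j\le y^2+2\ln(3T).$$

Both measures $\nu_j$ dominate

$$d\nu=\frac{dx}{2y\cosh[\pi(|x|+T+2)/(2y)]}.$$

Its total mass is $|\nu|=\frac4\pi\arctan e^{-2-4/T}$, which exceeds $0.171$ for large $T$. Since $\ln(1/f_j)\ge0$,

$$\int\ln\frac1{\min\{f_0,f_1\}}\,d\nu\le2y^2+4\ln(3T).$$

For large $T$, the probability measure $\nu/|\nu|$ has density at most one. Jensen's inequality now gives

$$\ln(1/\omega)\le\frac{\pi^2E/4+4\ln(3T)}{0.171}\le15E.\qquad ∎$$

### 3. Proof of Theorem 3

Fix $h\ge8$. It suffices to consider schemes with $\delta\le\delta_G(T)$. For large $N$, Lemma 1 shows that they satisfy $\omega\le e^{-E}$. All estimates below are uniform over these schemes.

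Let $R_0=150^2$, and note that $R_0<q$. For large $N$, Eq. (B3) implies

$$\min_jm_j(R)\le145^N\qquad\text{for }R\in\{R_0,\,R_0^{-1},\,q,\,q^{-1}\}. \tag{B6}$$

Let $R\in\{R_0,q\}$, so that $q^{N/4}\ge R$. If $k_j\ge N/2$, then $q^{k_j(N-k_j)/2}\ge R^{N-k_j}$, and Eq. (B4) gives

$$m_j(R)\ge R^{N/2}/\sqrt{N+1}>145^N.$$

In the same way, $k_j\le N/2$ implies $m_j(1/R)>145^N$.

The reflection $x\mapsto-x$ replaces $v_{jk}$ by $v_{j,N-k}$ and preserves $\delta$. We may therefore assume that $k_1\ge N/2$. Equation (B6) forces $m_0(R)\le145^N$, and hence $k_0<N/2$. Applying Eq. (B6) again gives

$$m_0(R)\le145^N,\qquad m_1(1/R)\le145^N\qquad\text{for }R\in\{R_0,q\}. \tag{B7}$$

Next, Eq. (A2) gives $\phi(x)=\sum_k\langle v_{0k},\psi_0(x+kh)\rangle$. By Eq. (B1), this is the exact identity

$$1=\sum_{k=0}^Nq^{-kN}w^{-k}\,\langle a_{0k},P_0(q^kw)\rangle. \tag{B8}$$

For $k\ge1$ and $1/2\le w\le2$, the two choices of $R$ in Eq. (B7) give

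$$\|a_{0k}\|\le(145\cdot150)^NR_0^{-k},\qquad\|P_0(q^kw)\|\le(N+1)\,290^Nq^{(k-1/2)N}.$$

The terms of Eq. (B8) with $k\ge1$ therefore sum, in modulus, to at most

$$(N+1)\left(\frac{145\cdot150\cdot290}{\sqrt q}\right)^N\sum_{k\ge1}\left(\frac2{R_0}\right)^k\le(N+1)\left(\frac34\right)^N,$$

where we used $\sqrt q\ge e^{16}$. Since $\|a_{00}\|\le1$, it follows that $\|P_0(w)\|\ge1-o(1)$ uniformly on $[1/2,2]$. The reflected argument applies to $j=1$. Thus, uniformly for $|x|\le2\ln2/h$,

$$f_0(x)\ge(1-o(1))\,\varphi(x+T)^2,\qquad f_1(x)\ge(1-o(1))\,\varphi(x-T)^2.$$

This window corresponds to $|s|\le N\ln2$ in Eq. (A1), so it carries a fraction $1-o(1)$ of that integral. Since $\Phi$ is nonnegative, monotone and homogeneous, we conclude that $\delta\ge(1-o(1))\,\delta_G(T)$. ∎
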